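# Universal optimal level sets for log-concave density representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density is often displayed through $J$ of its level sets, with probability contents fixed in advance. We study how much of a log-concave density such a display determines, and which contents determine the most. We prove that the level sets with contents $\frac{j}{J+1}-\frac1{2\pi}\sin\frac{2\pi j}{J+1}$, together with their heights, determine every log-concave density on $\mathbf R^d$ up to an $L_1$ error of $\pi^2(J+6)/(2(J+1)^3)$, whatever the dimension $d$. As $J\to\infty$, in the worst case over log-concave densities and dimensions, no fixed contents and no reconstruction method improve on the leading term $\pi^2/(2J^2)$, and these contents are asymptotically the only ones that attain it. In each fixed dimension, the bivariate case included, we characterize the exact asymptotic minimax error and the optimal contents through a one-dimensional variational problem. For level sets with exactly the stated contents, a dimension-free bound of order $J^{-2}$ holds even if the heights are not displayed.

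*Keywords:* Brunn–Minkowski inequality, contour plot, highest density region, log-concave density, optimal recovery.

## 1. Introduction

Let $f$ be a probability density on $\mathbf R^d$, let $\mu_f$ be its distribution and let $\lambda$ be Lebesgue measure. For $\alpha\in(0,1)$, the height and the level set associated with the probability content $\alpha$ are

$$\gamma_\alpha=\sup\{\gamma:\mu_f\{f\ge\gamma\}\ge\alpha\},\qquad C_\alpha=\{x:f(x)\ge\gamma_\alpha\}.$$

Unless $f$ is flat at that height, $\mu_f(C_\alpha)=\alpha$. A few of these sets are a common summary of $f$ (Bowman and Foster 1993, Hyndman 1996). Their contents are usually quartiles or deciles; see Duong (2025) for a recent account.

Delicado and Vieu (2015) asked whether these habits can be justified or improved, and gave two answers. The first is the list $(2j-1)/(2J)$, $j=1,\dots,J$. It does not depend on $f$, but it optimizes a criterion that only compares level sets with one another. The second reads the plot as a piecewise uniform density and minimizes its distance to $f$. This measures how well $f$ is represented, but the resulting contents change with $f$, which is a drawback when several densities are to be compared.

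We would like to have both advantages. Is there one list of contents, chosen before seeing the density, that represents every density with a guaranteed accuracy and that cannot be improved? We answer this question for log-concave densities, with optimality understood as $J\to\infty$. The list is

$$\alpha_j^\circ=\frac{j}{J+1}-\frac1{2\pi}\sin\frac{2\pi j}{J+1},\qquad j=1,\dots,J.\tag{1.1}$$

These numbers are the abscissae of a cycloid at equally spaced angles, so we call them the *cycloid contents*. Our main findings are the following.

- The number of level sets needed does not grow with the dimension. About $\pi/\sqrt{2\varepsilon}$ of them, with their heights, determine any log-concave density to within $\varepsilon$ in $L_1$. A piecewise uniform representation needs at least a constant times $\sqrt d/\varepsilon$, even for the normal density.
- The asymptotic constant is exact. The lower bound covers every choice of fixed contents and every way of reconstructing a density from its plot.
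- The same contents preserve all pairwise $L_1$ distances in any collection of log-concave densities, up to an additive error of order $J^{-2}$.

Section 2 treats one density, first uniformly in the dimension (subsection 2.1) and then in a fixed dimension (subsection 2.2). Subsection 2.3 makes comparisons with other choices. Section 3 treats several densities, and Section 4 concludes. All proofs are gathered in Appendix A.

## 2. Optimal level sets for one log-concave density

Let $\mathcal F_d$ be the class of upper semicontinuous log-concave densities on $\mathbf R^d$. No smoothness, symmetry or bounded support is assumed. For $\theta=(\alpha_1,\dots,\alpha_J)$ with $0<\alpha_1<\dots<\alpha_J<1$, the *plot* of $f$ is

$$\Pi_\theta f=\big((C_{\alpha_1},\gamma_{\alpha_1}),\dots,(C_{\alpha_J},\gamma_{\alpha_J})\big).$$

We measure the quality of $\theta$ by the error of the best possible reader of the plot,

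$$\mathcal E_d(\theta)=\inf_T\sup_{f\in\mathcal F_d}\|f-T(\Pi_\theta f)\|_1 .$$

Here $T$ ranges over all maps from plots to integrable functions, and it may depend on $\theta$ and $d$.

One particular reader returns the smallest log-concave function that is at least $\gamma_{\alpha_j}$ on $C_{\alpha_j}$ for every $j$. We call it the *envelope*. In terms of Minkowski sums, and with $\sup\emptyset=0$, it is

$$\ell_{f,\theta}(x)=\sup\Big\{\prod_j\gamma_{\alpha_j}^{c_j}:\ c_j\ge0,\ \sum_jc_j=1,\ x\in\sum_jc_jC_{\alpha_j}\Big\}.$$

Clearly $\ell_{f,\theta}\le f$. No reader can separate two densities with the same plot. Hence, putting

$$\mathcal D_d(\theta)=\sup\{\tfrac12\|f-g\|_1:\ f,g\in\mathcal F_d,\ \Pi_\theta f=\Pi_\theta g\},$$

we have

$$\mathcal D_d(\theta)\le\mathcal E_d(\theta)\le\sup_{f\in\mathcal F_d}\|f-\ell_{f,\theta}\|_1.\tag{2.1}$$

Throughout, $\theta_J$ denotes a list of $J$ contents and $\theta_J^\circ$ is the list (1.1).

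### 2.1. Optimality uniformly in the dimension

**Theorem 1.**

*(a) For all $d\ge1$, $J\ge1$ and $f\in\mathcal F_d$,*

$$\|f-\ell_{f,\theta_J^\circ}\|_1\le\varepsilon_J:=\frac{\pi^2(J+6)}{2(J+1)^3}.$$

*(b) Every sequence $\theta_J$ satisfies $\liminf_{J\to\infty}J^2\sup_d\mathcal E_d(\theta_J)\ge\pi^2/2$.*

*(c) If $J^2\sup_d\mathcal E_d(\theta_J)\to\pi^2/2$, then the entries of $\theta_J$ satisfy $\max_j|\alpha_j-\alpha_j^\circ|\to0$.*

The first lists are shown below. Part (a) applies to them, although exact optimality is not claimed for finite $J$.

| $J$ | $\alpha_j^\circ,\ j=1,\dots,J$ |
|---|---|
| 1 | 0.5 |
| 2 | 0.196, 0.804 |
| 3 | 0.091, 0.5, 0.909 |
| 4 | 0.049, 0.306, 0.694, 0.951 |
| 5 | 0.029, 0.196, 0.5, 0.804, 0.971 |

The dimension disappears for the following reason. Leaving flat parts aside, the product $P(\alpha)=\gamma_\alpha\lambda(C_\alpha)$ is a concave function of $\alpha$. The Brunn–Minkowski inequality bounds the mass that the envelope misses between two contours by an expression involving only $P$. What remains is an extremal problem for concave functions on $(0,1)$.

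The closest earlier results that we know concern approximation with knots adapted to the density. For $d=1$, Diakonikolas et al. (2016a) show that $O(\varepsilon^{-1/2})$ linear pieces approximate a log-concave density within $\varepsilon$. In that dimension the envelope is the squeeze function of Gilks and Wild (1992). For $d>1$, Diakonikolas et al. (2016b) use a step function built on level sets with geometrically spaced heights, and step functions are subject to Proposition 3(b) below. Bonito et al. (2026) study optimal recovery of convex functions from point values rather than level sets. We are not aware of an earlier dimension-free bound, or of a sharp constant, for recovering log-concave densities from level sets.

Two ingredients of the proof are known. The reduction to one dimension through volumes of level sets is standard in convex geometry (see Ball and Böröczky 2011). The concavity of $P$ parallels that of the density-quantile function of a univariate log-concave law (Bobkov 1996).

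### 2.2. Optimality in a fixed dimension

A *profile* is a nondecreasing, lower semicontinuous convex function $\psi:[0,\infty)\to(-\infty,\infty]$ with $\int_0^\infty e^{-\psi(r)}\,\mathrm d(r^d)=1$. Given a profile, define $r(\alpha)$ by $\int_0^{r(\alpha)}e^{-\psi}\,\mathrm d(r^d)=\alpha$. Let

$$\kappa_d=\sup_\psi\left(\int_0^\infty\big(d\,r^{d-1}e^{-\psi(r)}\psi''(r)\big)^{1/3}\,\mathrm dr\right)^3.\tag{2.2}$$

Here $\psi''$ is the almost everywhere second derivative, and the integrand is zero where $\psi=\infty$.

**Theorem 2.** *Let $d\ge1$.*

*(a) The supremum in (2.2) is attained, and*

$$\lim_{J\to\infty}J^2\inf_{\theta_J}\mathcal E_d(\theta_J)=\frac{\kappa_d}8 .$$

*The same limit holds with $\mathcal E_d$ replaced by either of the other two quantities in (2.1).*

*(b) Let $\psi$ be a maximizer in (2.2) and suppose that $J^2\mathcal E_d(\theta_J)\to\kappa_d/8$. For each $x\in(0,1)$, the proportion of entries of $\theta_J$ not exceeding $x$ converges to*

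$$\kappa_d^{-1/3}\int_0^{r(x)}\big(d\,r^{d-1}e^{-\psi}\psi''\big)^{1/3}\,\mathrm dr .$$

*(c) We have $\pi^2\le\kappa_1\le\kappa_2\le\cdots$ and $\kappa_d\to4\pi^2$. Moreover $\kappa_2>14$.*

Thus the envelope is an asymptotically minimax reader in every dimension. Knowing the dimension is of limited help. To reach a given small error, the cycloid contents require asymptotically at most twice as many level sets as the best list for that dimension. In the bivariate case the factor is at most $1.68$.

The cube root in (2.2) is familiar from polygonal approximation of a given convex curve (McClure and Vitale 1975). Here the contents are chosen first and the density afterwards, so an infimum and a supremum must be exchanged. This turns out to be possible because the problem is concave in $\log P$ (Lemma 12).

### 2.3. Comparison with other choices

**Proposition 3.**

*(a) For every $d$ and $\theta$, $\mathcal D_d(\theta)\ge1-\alpha_J$.*

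*(b) Let $f$ be the standard normal density on $\mathbf R^d$, $d\ge2$. If $g\ge0$ takes at most $J+1$ nonzero values, then*

$$\|f-g\|_1\ge\tfrac1{23}\min\{1,\sqrt d/(J+1)\}.$$

*(c) $\liminf_{J\to\infty}J^2\sup_d\sup_{f\in\mathcal F_d}\inf_{\theta_J}\|f-\ell_{f,\theta_J}\|_1\ge\pi^2/3$.*

By (a), the lists $j/(J+1)$ and $(2j-1)/(2J)$ lose a full power of $J$ in the worst case. By (b), the piecewise uniform reading loses a power of $J$ and a factor $\sqrt d$, however its contents are selected. By (c), tailoring the contents to each density lowers the asymptotic worst-case error of the envelope by a factor of at most $3/2$.

## 3. Representation of several densities with common contents

### 3.1. Preserving distances

Given densities $f^1,\dots,f^N$, Delicado and Vieu (2015, 2017) look for common contents under which distances between plots reflect distances between densities. They optimize these contents for the collection at hand. For log-concave densities, one list serves all collections.

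**Corollary 4.** *For all $d$, $J$ and $f,g\in\mathcal F_d$,*

$$\Big|\,\|\ell_{f,\theta_J^\circ}-\ell_{g,\theta_J^\circ}\|_1-\|f-g\|_1\Big|\le2\varepsilon_J .$$

*Conversely, for any lists $\theta_J$ and any real functions $\delta_J$ of two plots,*

$$\liminf_{J\to\infty}J^2\sup_{f,g\in\mathcal F_d}\big|\delta_J(\Pi_{\theta_J}f,\Pi_{\theta_J}g)-\|f-g\|_1\big|\ge\kappa_d/8 .$$

In particular, the plots rank correctly any two entries of the distance matrix that differ by more than $4\varepsilon_J$, for all $N$ and $d$.

### 3.2. Plots without heights

When densities are superposed in one graph, the contours often carry only their probability contents. The order of the guarantee survives this loss of information.

**Theorem 5.** *There is an absolute constant $K$ with the following property. Suppose that $f,g\in\mathcal F_d$ have the same level sets $C_1,\dots,C_J$ at the cycloid contents, and that $\mu_f(C_j)=\mu_g(C_j)=\alpha_j^\circ$ for all $j$. Then $\|f-g\|_1\le KJ^{-2}$. No choice of contents gives a bound $o(J^{-2})$, in any dimension.*

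### 3.3. Estimated densities

Theorem 1(a) applies to any estimator $\hat f_n$ with values in $\mathcal F_d$, such as the log-concave maximum likelihood estimator. For every sample and every true density $f$,

$$\|f-\ell_{\hat f_n,\theta_J^\circ}\|_1\le\|f-\hat f_n\|_1+\varepsilon_J .$$

If the estimator has $L_1$ rate $a_n$, a plot with about $a_n^{-1/2}$ level sets retains that rate. The contents themselves need not be estimated.

## 4. Conclusions

For log-concave densities, the choice of fixed contour levels has a sharp asymptotic solution. A plot with $J$ well-chosen level sets determines the density up to order $J^{-2}$ in every dimension. The envelope is an asymptotically minimax way of reading it, and the cycloid contents are asymptotically the unique best choice that does not depend on the dimension. They place many more levels near contents 0 and 1 than current practice does.

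Our results do not cover multimodal densities. We have not found a closed form for $\kappa_2$, nor the exactly optimal contents for a given small $J$.

## Appendix A. Theoretical issues

First derivatives of convex and concave functions are right derivatives. The letter $K$ denotes absolute constants that may change from line to line. An interval $[\alpha_j,\alpha_{j+1}]$ is called a *band*. Its length is $h_j$, with the convention $\alpha_0=0$, $\alpha_{J+1}=1$. The logarithmic mean is

$$L(a,b)=\int_0^1a^{1-c}b^c\,\mathrm dc=\Big(\int_0^1\frac{\mathrm dx}{(1-x)a+xb}\Big)^{-1}.$$

### Reduction to one dimension

Let $f\in\mathcal F_d$ and $t_0=-\log\max f$. For $t\ge t_0$ put $R(t)=\lambda\{f\ge e^{-t}\}^{1/d}$. This function is nondecreasing, and it is concave by the Brunn–Minkowski inequality. Hence $\psi(r)=\inf\{t\ge t_0:R(t)\ge r\}$ is a profile, and $v\mapsto e^{-\psi(v^{1/d})}$ is the decreasing rearrangement of $f$.

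For any profile, define

$$t(\alpha)=\psi(r(\alpha)),\qquad u(\alpha)=\psi'(r(\alpha)),\qquad P(\alpha)=e^{-t(\alpha)}r(\alpha)^d .$$

Then

$$r'=\frac{e^t}{d\,r^{d-1}}=\frac r{dP},\qquad t'=ur'.\tag{A.1}$$

For the profile of $f$ we have $\gamma_\alpha=e^{-t(\alpha)}$ and $\lambda(C_\alpha)\ge r(\alpha)^d$, with equality when $\mu_f(C_\alpha)=\alpha$.

Let $\mathcal P_d$ be the set of concave functions $P$ on $(0,1)$ such that $0<P(\alpha)\le\alpha$ and the measure

$$\omega_P=-\frac{P''}P-\frac{1-P'}{dP^2}\,\mathrm d\alpha\tag{A.2}$$

is nonnegative. Here $P''$ is the distributional derivative. Let $w_P$ be the density of the absolutely continuous part of $\omega_P$. By concavity and positivity, $z=P'/P$ is nonincreasing and

$$-\frac1{1-\alpha}\le z(\alpha)\le\frac1\alpha.\tag{A.3}$$

In particular, $P\le\alpha$ implies $P'\le1$.

**Lemma 6.** *The map $\psi\mapsto P$ sends the set of profiles onto $\mathcal P_d$. Moreover $\omega_P=r'\,\mathrm du$, and under the substitution $r=r(\alpha)$,*

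$$w_P^{1/3}\,\mathrm d\alpha=(d\,r^{d-1}e^{-\psi}\psi'')^{1/3}\,\mathrm dr .$$

*In particular, $\kappa_d=\sup_{P\in\mathcal P_d}\big(\int_0^1w_P^{1/3}\big)^3$.*

*Proof.* Monotonicity of $\psi$ gives $P\le\alpha$. By (A.1), $P'=1-ur/d$, which is nonincreasing. Differentiating again gives $\omega_P=r'\,\mathrm du\ge0$. Thus $w_P=\psi''(r)\,r'^2$, and the substitution formula follows from (A.1).

Conversely, given $P\in\mathcal P_d$, put $r(\alpha)=\exp\big(d^{-1}\int_{1/2}^\alpha1/P\big)$. Since $P\le\alpha$, we have $r(0+)=0$. Define $\psi(r(\alpha))=\log(r(\alpha)^d/P(\alpha))$, extended by limits at the endpoints and by $\infty$ beyond $r(1-)$. Then $e^{-\psi}\,\mathrm d(r^d)=\mathrm d\alpha$. The slope of $\psi$ is $u=d\,(1-P')/r\ge0$, and it satisfies $r'\,\mathrm du=\omega_P\ge0$. So $\psi$ is a profile. ∎

**Lemma 7.** *Let $F$ be an integrable log-concave function on $\mathbf R^d$ with decreasing rearrangement $F^*$. Let $0<r_0<r_1$, $v_i=r_i^d$ and $g_0\ge g_1>0$. Suppose that, for $i=0,1$, $F\ge g_i$ on a convex body of volume at least $v_i$. If $\bar\psi$ is the affine function with $\bar\psi(r_i)=-\log g_i$, then*

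$$\int_{v_0}^{v_1}F^*\ \ge\ \int_{r_0}^{r_1}e^{-\bar\psi}\,\mathrm d(r^d)\ \ge\ L(g_0v_0,g_1v_1)\log\frac{v_1}{v_0}.$$

*Proof.* On the Minkowski combination of the two bodies with weights $1-c$ and $c$, we have $F\ge g_0^{1-c}g_1^c$. By Brunn–Minkowski, its volume is at least $((1-c)r_0+cr_1)^d$. This gives the first inequality.

Since $\bar\psi$ is nondecreasing and $r_0^{1-c}r_1^c\le(1-c)r_0+cr_1$, the value of $e^{-\bar\psi}$ at $r_0^{1-c}r_1^c$ is at least $g_0^{1-c}g_1^c$. The substitution $r^d=v_0^{1-c}v_1^c$ gives the second inequality. ∎

Write $r_j,P_j,z_j$ for the values of $r,P,z$ at $\alpha_j$, and let $\bar\psi$ interpolate $\psi$ linearly between the $r_j$. For $1\le j<J$ define

$$e_j=\int_{r_j}^{r_{j+1}}(e^{-\psi}-e^{-\bar\psi})\,\mathrm d(r^d),\qquad q_j=1-\frac{L(P_j,P_{j+1})}{h_j}\int_{\alpha_j}^{\alpha_{j+1}}\frac{\mathrm d\alpha}P .$$

We have $\|f-\ell_{f,\theta}\|_1=1-\int\ell_{f,\theta}$ and $(\log r^d)'=1/P$. Applying Lemma 7 to the envelope on each band therefore yields

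$$\|f-\ell_{f,\theta}\|_1\le h_0+h_J+\sum_{j=1}^{J-1}e_j,\qquad0\le e_j\le h_jq_j.\tag{A.4}$$

### The dimension-free upper bound

**Lemma 8.** *The numbers $1+h_jz_j$ and $1-h_jz_{j+1}$ are positive, and*

$$(1+4q_j)^2\le(1+h_jz_j)(1-h_jz_{j+1}).$$

*Proof.* Rescale the band to $[0,1]$, index its ends by 0 and 1, and write $q=q_j$. Let $\bar P(x)=(1-x)P_0+xP_1$ and $k=xP_1/\bar P(x)\in[0,1]$. Define $A$ and $B$ by

$$1+A=P_0(1+z_0)/P_1,\qquad1+B=P_1(1-z_1)/P_0 .$$

Their product $(1+A)(1+B)$ is the right-hand side of the claim. Since $P$ lies below its supporting lines at 0 and 1, we have $A,B\ge0$ and

$$0\le Q:=P/\bar P-1\le\min\{Ak,B(1-k)\}.$$

If $A+B=0$ then $q=0$ and we are done. Otherwise the minimum equals $(A+B)G(k)$, where

$$G(k)=\min\{k(1-y),\,y(1-k)\},\qquad y=\frac B{A+B}.$$

Let $\nu$ be the probability measure $L(P_0,P_1)\,\mathrm dx/\bar P$. We claim that $\int G\,\mathrm d\nu\le1/8$. In the variable $k$, the density of $\nu$ is proportional to

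$$\Big(\frac{1-k}{P_0}+\frac k{P_1}\Big)^{-1}=\int_0^\infty e^{-s/P_0}\,e^{ks(1/P_0-1/P_1)}\,\mathrm ds .$$

So it suffices to show that $\int_0^1G(k)e^{ck}\,\mathrm dk\le\Lambda/8$ for all real $c$, where $\Lambda=\int_0^1e^{ck}\,\mathrm dk$. By continuity we may assume $c\ne0$. Integrating, and then maximizing over $y$, gives

$$\int_0^1G(k)e^{ck}\,\mathrm dk=\frac{1+c\Lambda y-e^{cy}}{c^2}\le\frac\Lambda{c^2}\Big(\log\Lambda-1+\frac1\Lambda\Big).$$

The lemma of Hoeffding (1963) states that $\log(1-p+pe^c)-pc\le c^2/8$ for $p\in[0,1]$. Take $p=(\Lambda-1)/(e^c-1)$, which is in $[0,1]$ because $\Lambda$ lies between 1 and $e^c$. This gives $\log\Lambda-1+1/\Lambda\le c^2/8$ and proves the claim.

Put $\bar Q=\int Q\,\mathrm d\nu$. The claim gives $A+B\ge8\bar Q$. The bound $G\le y(1-y)$ gives $AB\ge(A+B)\bar Q\ge8\bar Q^2$. By Jensen's inequality,

$$q=\int\frac Q{1+Q}\,\mathrm d\nu\le\frac{\bar Q}{1+\bar Q},$$

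so $\bar Q\ge q+q^2$. Consequently

$$(1+A)(1+B)\ge1+8\bar Q+8\bar Q^2\ge1+8q+16q^2.\qquad∎$$

Let $\phi_j,\phi_{j+1}$ be positive numbers with $\phi_j\phi_{j+1}\ge h_j^2$. Lemma 8 and the arithmetic-geometric mean inequality give

$$2\phi_j\phi_{j+1}(1+4q_j)\le\phi_j^2(1+h_jz_j)+\phi_{j+1}^2(1-h_jz_{j+1}).$$

Since $q_j\ge0$, we obtain a discrete analogue of Picone's inequality:

$$8h_jq_j\le\frac{(\phi_{j+1}-\phi_j)^2}{h_j}+\phi_j^2z_j-\phi_{j+1}^2z_{j+1}.\tag{A.5}$$

**Proof of Theorem 1(a).** Put $N=J+1$, $\delta=\pi/N$, $s_j=\sin j\delta$, $c=(2/\pi)\sin\delta$, $\varrho=(\sin\delta)/\delta$ and $x_j=(2j+1)\delta$. For the cycloid contents and $0\le j\le J$,

$$h_j=\frac{1-\varrho\cos x_j}N=h_0+c\,s_js_{j+1},\qquad h_0=h_J=\frac{2\delta-\sin2\delta}{2\pi}\le\frac{2\delta^3}{3\pi}.\tag{A.6}$$

Choose $\phi_j=h_0+cs_j^2$ for $0\le j\le N$. The Cauchy–Schwarz inequality gives $\phi_j\phi_{j+1}\ge h_j^2$. Also $\phi_{j+1}-\phi_j=c\sin\delta\sin x_j$. Using $\sin^2x_j\le1-\varrho^2\cos^2x_j$ and $\sum_{j=0}^J\cos x_j=0$, we find

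$$S:=\sum_{j=0}^J\frac{(\phi_{j+1}-\phi_j)^2}{h_j}\le Nc^2\sin^2\delta\sum_{j=0}^J(1+\varrho\cos x_j)=N^2c^2\sin^2\delta\le\frac{4\pi^2}{N^2}.$$

Sum (A.5) over $1\le j<J$. The terms involving $z$ telescope to $\phi_1^2z_1-\phi_J^2z_J$. By (A.3),

$$\phi_1^2z_1\le\frac{\phi_1^2}{h_0}=\frac{(\phi_1-\phi_0)^2}{h_0}+h_0+2c\sin^2\delta ,$$

and the symmetric bound holds for $-\phi_J^2z_J$. Hence (A.4) gives

$$\|f-\ell_{f,\theta_J^\circ}\|_1\le\frac S8+\frac94h_0+\frac c2\sin^2\delta\le\frac{\pi^2}{2N^2}+\frac{5\pi^2}{2N^3}=\varepsilon_J.\qquad∎$$

We also need a local version of this bound, without the sharp constant.

**Lemma 9.** *Take the cycloid contents, and let $N=J+1$ and $j_*=\min(j,N-j)$. For $1\le i<k\le J$,*

$$8\sum_{j=i}^{k-1}h_jq_j\le\sum_{j=i}^{k-1}h_j^2(z_j-z_{j+1})\le K\,\frac{i_*+k_*+k-i}{N^3}.$$

*Proof.* The first inequality is (A.5), applied to each band with $\phi_j=\phi_{j+1}=h_j$. By (A.6), both $h_{j-1}$ and $h_j$ are within constant factors of $j_*^2/N^3$, and $|h_j-h_{j-1}|\le Kj_*/N^3$. By (A.3), $|z_j|\le KN^3/j_*^3$. The middle sum equals

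$$h_i^2z_i-h_{k-1}^2z_k+\sum_{j=i+1}^{k-1}(h_j^2-h_{j-1}^2)z_j .$$

The first two terms contribute at most $K(i_*+k_*)/N^3$, and each remaining term at most $K/N^3$. ∎

### Distant densities with the same plot

Let $\|\cdot\|$ be the multiple of the $\ell_1$ norm whose unit ball has volume one. Let $e$ be the vector on the positive first axis with $\|e\|=1$.

**Lemma 10.** *Let $\psi$ be a profile, $t_0=\psi(0)$ and $R(t)=\sup\{r:\psi(r)\le t\}$. Let $\zeta$ be continuous on $[t_0,\infty)$, and suppose that $R+\zeta$ and $R-\zeta$ are nonnegative, nondecreasing and concave. Then there are $f^+,f^-\in\mathcal F_d$, both with profile $\psi$, such that*

$$\tfrac12\|f^+-f^-\|_1=\int_{t_0}^\infty e^{-t}\big(R^d-(R-|\zeta|)^d\big)\,\mathrm dt .$$

*If $\zeta(t(\alpha_j))=0$ for all $j$, then $\Pi_\theta f^+=\Pi_\theta f^-$.*

*Proof.* Let $S_t^\pm=\{x:\|x\mp\zeta(t)e\|\le R(t)\}$. Write $x=ye+x'$ with $x'$ orthogonal to $e$. Then $x\in S_t^\pm$ means

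$$y+\|x'\|\le R(t)\pm\zeta(t)\quad\text{and}\quad-y+\|x'\|\le R(t)\mp\zeta(t).$$

Thus $\{(x,t):t\ge t_0,\ x\in S_t^\pm\}$ is the epigraph of a closed convex function, which we take as $-\log f^\pm$. Both balls have volume $R(t)^d$, so both densities have profile $\psi$ and the same heights $\gamma_\alpha$. The balls coincide when $\zeta(t)=0$. In general their intersection is the centered ball of radius $R-|\zeta|$. Finally, $\|f^+-f^-\|_1=\int e^{-t}\lambda(S_t^+\,\Delta\,S_t^-)\,\mathrm dt$. ∎

**Proposition 11.** *Let $P\in\mathcal P_d$ and $x\in(0,1)$, and put $W_0=\int_0^xw_P^{1/3}$ and $W_1=\int_x^1w_P^{1/3}$. Suppose that, along a sequence $J\to\infty$, the proportion $p_J$ of entries of $\theta_J$ not exceeding $x$ tends to $p$. Then, along that sequence,*

$$\liminf J^2\mathcal D_d(\theta_J)\ge\frac18\Big(\frac{W_0^3}{p^2}+\frac{W_1^3}{(1-p)^2}\Big)\ge\frac{(W_0+W_1)^3}8,$$

*with the convention $0/0=0$. If $W_0+W_1>0$, the second inequality is strict unless $p=W_0/(W_0+W_1)$.*

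*Proof.* The assertions about the second inequality are Hölder's inequality and its equality case. For the first, mark with a star the objects attached to a profile $\psi_*$ corresponding to $P$. The idea is to move the curvature of $\psi_*$ to the midpoints of the bands, and then use it to shift the undisplayed level sets back and forth.

*Step 1: blocks.* Fix a small $\eta>0$ and an interval $I=[a,b]\subset(0,1)$ with $u_*(a)>0$ and $\omega_P((b,1))>0$. Such intervals exhaust $\{w_P>0\}$ up to a null set. Cut $I$ into $M$ equal blocks $I_k=[\beta_{k-1},\beta_k]$. Below, $M$ is large in terms of $P,d,I,\eta$, and all estimates are uniform in $\theta$.

Adding contents cannot increase $\mathcal D_d$, so we add the $\beta_k$ to $\theta$. Let $n_k$ be the number of bands in $I_k$, and put

$$\sigma_k=\frac1{2(n_k+1)}\Big(\frac1{u_*(\beta_{k-1})}-\frac1{u_*(\beta_k)}\Big).$$

*Step 2: a new profile.* Define a nondecreasing step function $u$ on $I$ as follows. Across $I_k$, the function $1/u$ passes from $1/u_*(\beta_{k-1})$ to $1/u_*(\beta_k)$. It drops by $\sigma_k$ at each end of the block and by $2\sigma_k$ at the midpoint of each band. Drops from adjacent blocks add at their common endpoint. Inside $I_k$, both $u$ and $u_*$ lie between $u_*(\beta_{k-1})$ and $u_*(\beta_k)$, so $\int_I|u-u_*|=O(1/M)$.

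Solve the system $r'=e^t/(d\,r^{d-1})$, $t'=ur'$, starting from $(r_*(a),t_*(a))$. By (A.1) and Gronwall's inequality, the solution exists on $I$ and is within $O(1/M)$ of $(r_*,t_*)$.

Put $\psi=\psi_*$ up to $r(a)$ and $\psi(r(\alpha))=t(\alpha)$ for $\alpha\in I$. Continue $\psi$ beyond $r(b)$ with slope $u_*(b)$. Because $\omega_P((b,1))>0$, the corresponding affine continuation of $\psi_*$ carries mass strictly greater than $1-b$. For large $M$, so does ours. Set $\psi=\infty$ beyond the radius at which this mass reaches $1-b$. Now $\psi$ is a profile, and its associated functions on $I$ are exactly $r$, $t$ and $u$. Its inverse satisfies $R'(t(\alpha))=1/u(\alpha)$.

*Step 3: the shift.* Call $I_k$ *good* if $u_*(\beta_k)\le(1+\eta)u_*(\beta_{k-1})$. The number of other blocks is bounded independently of $M$. Inside a good block, $\log t'=\log u+\log r'$ has total variation at most $\eta+O(1/M)\le2\eta$.

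For the $i$-th band of a good block, let $\tau_i^-$ and $\tau_i^+$ be the lengths of the images under $t$ of its left and right halves. Then $\sum_i|\log(\tau_i^-/\tau_i^+)|\le2\eta$. Define $c_0=e^{-2\eta}\sigma_k$ and $c_i=c_{i-1}\tau_i^-/\tau_i^+$, so that

$$e^{-4\eta}\sigma_k\le c_i\le\sigma_k .$$

On the image of the $i$-th band, let $(-1)^i\zeta$ be the tent that rises from zero with slope $c_{i-1}$ over the first half and returns to zero with slope $-c_i$ over the second. Put $\zeta=0$ outside the images of the good blocks.

The function $\zeta$ vanishes at every $t(\alpha_j)$. Because the signs alternate, $\zeta'$ is continuous where two bands of the same block meet. It jumps by at most $2\sigma_k$ at the images of the midpoints, and block $k$ contributes at most $\sigma_k$ to the jump at each of its ends. These jumps are dominated by the drops of $R'$, so $R\pm\zeta$ are concave. They equal $R$ at $t_0$ and for large $t$, so they are also nondecreasing and nonnegative. Lemma 10 applies.

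*Step 4: the distance.* Fix a good block, and write $u_k=u_*(\beta_k)$ and $r_k'=r_*'(\beta_k)$. On this block, $u/u_k$, $r'/r_k'$ and $r_*'/r_k'$ differ from one by at most $K\eta$. Also $|\zeta|=O(1/M)$, and $e^{-t}d\,R^{d-1}=1/r'$ at $t=t(\alpha)$. Therefore the integrand in Lemma 10 is at least $(1-K\eta)|\zeta|/r_k'$.

The tent over a band of length $h$ has area

$$\tfrac12c_{i-1}\tau_i^-(\tau_i^-+\tau_i^+)\ge(1-K\eta)\,\sigma_k(u_kr_k'h)^2/4 .$$

The squared band lengths in the block sum to at least $|I_k|^2/n_k$. Furthermore, by Lemma 6,

$$2(n_k+1)\sigma_ku_k^2r_k'\ge r_k'\big(u_*(\beta_k)-u_*(\beta_{k-1})\big)\ge(1-K\eta)\int_{I_k}w_P .$$

Since $|I_k|^2\int_{I_k}w_P\ge(\int_{I_k}w_P^{1/3})^3$, we conclude that

$$\mathcal D_d(\theta)\ge\frac{1-K\eta}8\sum_{k\text{ good}}\frac{\big(\int_{I_k}w_P^{1/3}\big)^3}{(n_k+1)^2}.$$

The numbers $n_k+1$ sum to at most $p_JJ+2M$ over the blocks contained in $[0,x]$, and to at most $(1-p_J)J+2M$ over those contained in $[x,1]$. Apply Hölder's inequality $\sum a_k^3/b_k^2\ge(\sum a_k)^3/(\sum b_k)^2$ to the good blocks of each group, and let $J\to\infty$. The omitted blocks have total length $O(1/M)$. To finish, let $M\to\infty$, then $\eta\to0$, and then enlarge $I$. ∎

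### The minimax argument

**Lemma 12.** *The set $\{\log P:P\in\mathcal P_d\}$ is convex, and it is compact for locally uniform convergence on $(0,1)$. On this set, the measure-valued map $\log P\mapsto\omega_P$ is concave and vaguely continuous.*

*Proof.* Let $P\in\mathcal P_d$ and $m=P(1/2)$. By concavity and (A.3), $P\le2m$ and $|P'|\le8m$ on $[1/4,3/4]$. If $m\le1/16$, then (A.2) gives $-P''\ge1/(4dm)$ there, and hence $16m\ge1/(8dm)$. In all cases $m\ge1/(16\sqrt d)$, so

$$\frac{\min(\alpha,1-\alpha)}{8\sqrt d}\le P(\alpha)\le\alpha.\tag{A.7}$$

When concave functions converge locally uniformly, their first derivatives converge almost everywhere and locally boundedly, and their second derivatives converge vaguely. Together with (A.7) and the Arzelà–Ascoli theorem, this proves continuity and compactness.

With $\xi=-\log P$, formula (A.2) becomes

$$\omega_P=\xi''-H(\xi,\xi')\,\mathrm d\alpha,\qquad H(\xi,p)=p^2+\frac{e^{2\xi}+pe^\xi}d .$$

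The function $H$ lies everywhere above its tangent plane at any point with $p\ge-e^\xi$. Indeed, putting $y=e^\xi(e^a-1)$, a direct computation gives

$$H(\xi+a,p+b)-H(\xi,p)-\nabla H(\xi,p)\cdot(a,b)=b^2+\frac{y^2+yb+e^\xi(2e^\xi+p)(e^a-1-a)}d\ge0 .$$

Let $P_0,P_1\in\mathcal P_d$ and $P=P_0^{1-c}P_1^c$ with $c\in[0,1]$. A geometric mean of positive concave functions is concave, and $P\le\alpha$. So $P'\le1$, that is, $\xi'\ge-e^\xi$. The tangent inequality at $(\xi,\xi')$ now gives

$$H(\xi,\xi')\le(1-c)H(\xi_0,\xi_0')+cH(\xi_1,\xi_1').$$

Hence $\omega_P\ge(1-c)\omega_{P_0}+c\,\omega_{P_1}\ge0$. ∎

**Proof of Theorem 2(a) and (b).** Fix $\beta\in(0,1/4)$ and put $I=[\beta,1-\beta]$. Let $\rho$ range over the positive continuous probability densities on $I$. Then

$$\inf_\rho\int_I\rho^{-2}\,\mathrm d\omega_P=\Big(\int_Iw_P^{1/3}\Big)^3.\tag{A.8}$$

This type of identity is known from affine surface area (Lutwak 1991, Dolzmann and Hug 1995), and we recall the argument. Hölder's inequality gives "$\ge$". For the converse, let $g$ be $w_P^{1/3}$ truncated to $[1/m,m]$, and redefine it as $m$ on a Lebesgue null set carrying the singular part of $\omega_P$. Then

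$$\int_Ig^{-2}\,\mathrm d\omega_P\le\int_Iw_P^{1/3}+m^{-2}\omega_P(I),$$

and $\int_Ig\to\int_Iw_P^{1/3}$ as $m\to\infty$. Approximate $g$ in $L_1(\lambda+\omega_P)$ by continuous functions with values in $[1/m,m]$, and normalize.

*Attainment.* By Lemma 12, and because $I$ is compact, $\int_I\rho^{-2}\,\mathrm d\omega_P$ is upper semicontinuous in $P$. By (A.8), so is $\int_Iw_P^{1/3}$. Since $w_P\le-z'$ almost everywhere, (A.3) and Hölder's inequality give $\int_x^{2x}w_P^{1/3}\le(2x)^{1/3}$ for $x\le1/4$. The same holds near 1. Thus the integral of $w_P^{1/3}$ outside $I$ is at most $K\beta^{1/3}$, uniformly in $P$. It follows that $\int_0^1w_P^{1/3}$ is upper semicontinuous and attains its maximum on $\mathcal P_d$.

*Lower bound and part (b).* Apply Proposition 11 to a maximizer, along any subsequence on which $p_J$ converges. This gives $\liminf J^2\mathcal D_d(\theta_J)\ge\kappa_d/8$ for every sequence $\theta_J$. If $J^2\mathcal E_d(\theta_J)\to\kappa_d/8$, the equality case forces $p_J\to W_0/(W_0+W_1)$. By Lemma 6 this is (b).

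*Upper bound.* We use the minimax theorem of Sion (1958). It allows one to exchange supremum and infimum for a function that is concave and upper semicontinuous in a variable ranging over a compact convex set, and convex and continuous in a variable ranging over a convex set. By Lemma 12 it applies to $\int_I\rho^{-2}\,\mathrm d\omega_P$ as a function of $(\log P,\rho)$. In view of (A.8), there is a $\rho$ with

$$\sup_{P\in\mathcal P_d}\int_I\rho^{-2}\,\mathrm d\omega_P\le\kappa_d+\beta.\tag{A.9}$$

For large $M$, take the $M+1$ points that cut $I$ into $M$ bands of equal $\rho$-mass. On such a band,

$$\int(\bar\psi-\psi)\,\mathrm dr=\frac12\int_{(r_j,r_{j+1})}(y-r_j)(r_{j+1}-y)\,\mathrm d\psi'(y).$$

We also have $e^{-\psi}-e^{-\bar\psi}\le e^{-\psi}(\bar\psi-\psi)$ and $e^{-\psi}\,\mathrm d(r^d)=\mathrm dr/r'$. Using $\omega_P=r'\,\mathrm du$, we obtain

$$e_j\le\frac{h_j^2}8\Big(\frac{\max r'}{\min r'}\Big)^2\omega_P\big((\alpha_j,\alpha_{j+1})\big),$$

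where the extrema are taken over the band. By (A.3) and (A.7), $(\log r')'=1/(dP)-z$ is bounded on $I$ uniformly in $P$. So the ratio tends uniformly to one as $M\to\infty$. Also $h_j=(1+o(1))/(M\rho(\alpha))$, uniformly in $j$ and in $\alpha$ in the band. By (A.9), these bands contribute at most $(\kappa_d+\beta+o(1))/(8M^2)$ to (A.4).

To cover the two ends, use the list $\theta^\circ_{M-1}$. Add its entries up to and including the first one that is at least $\beta$, together with their reflections about $1/2$. This adds at most $K\beta^{1/3}M$ contents. Subdividing a band lowers $\bar\psi$ and cannot increase its total contribution to (A.4). So Lemma 9 and (A.6) bound the contribution from outside $I$ by $K\beta^{1/3}/M^2$.

Given $J$, take the largest $M$ for which this construction uses at most $J$ contents, and add further contents arbitrarily. Then

$$\limsup_{J\to\infty}J^2\inf_{\theta_J}\sup_{f\in\mathcal F_d}\|f-\ell_{f,\theta_J}\|_1\le(1+K\beta^{1/3})^2\Big(\frac{\kappa_d+\beta}8+K\beta^{1/3}\Big).$$

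Let $\beta\to0$ and use (2.1). ∎

**Proof of Theorem 2(c).** Since $P'\le1$, formula (A.2) shows that $\mathcal P_d\subset\mathcal P_{d+1}$ and that $w_P$ is nondecreasing in $d$. So $\kappa_d$ is nondecreasing. Theorems 1(a) and 2(a) give $\kappa_d\le4\pi^2$. Taking $e^{-\psi(r)}$ proportional to $\cos^2r$ on $[0,\pi/2]$ in (2.2) gives

$$\kappa_1\ge\pi^2,\qquad\kappa_2\ge\frac{27\pi^4}{32(\pi^2-4)}>14 .$$

For the limit, define $U=U(\alpha)\in(0,1)$ by $\alpha=U-(2\pi)^{-1}\sin2\pi U$, and put $\Phi=1-\cos2\pi U$. Then

$$U'=1/\Phi,\qquad\Phi\Phi'=2\pi\sin2\pi U,\qquad\Phi''=-4\pi^2/\Phi^2 .$$

Consider the concave function $P^{(d)}=\min\{\alpha,\,d^{-1/3}\Phi\}$. The ratio $\Phi/\alpha$ decreases from $\infty$ to 0, so the two branches cross at a single point $a_d$, and $a_d\to0$. For $P^{(d)}$, the measure (A.2) vanishes on $(0,a_d)$ and has a nonnegative atom at $a_d$. On $(a_d,1)$ it has density

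$$\frac{4\pi^2-d^{-1/3}\big(\Phi-2\pi d^{-1/3}\sin2\pi U\big)}{\Phi^3}\ \ge\ (4\pi^2-9d^{-1/3})\,U'^3>0.\tag{A.10}$$

Hence $P^{(d)}\in\mathcal P_d$ and $\kappa_d\ge(4\pi^2-9d^{-1/3})(1-U(a_d))^3\to4\pi^2$. ∎

**Proof of Theorem 1(b) and (c).** Fix $x\in(0,1)$ and a subsequence on which $p_J\to p$. Apply Proposition 11 to $P^{(d)}$, and then let $d\to\infty$ using (A.10). Along the subsequence,

$$\liminf J^2\sup_d\mathcal E_d(\theta_J)\ge\frac{\pi^2}2\Big(\frac{U(x)^3}{p^2}+\frac{(1-U(x))^3}{(1-p)^2}\Big)\ge\frac{\pi^2}2 .$$

This proves (b). The last inequality is strict unless $p=U(x)$. Under the hypothesis of (c), the empirical distribution function of $\theta_J$ therefore converges to $U$. Since $U$ extends to an increasing homeomorphism of $[0,1]$, the empirical quantiles converge uniformly. As $\alpha_j^\circ=U^{-1}(j/(J+1))$, part (c) follows. ∎

**Proof of Proposition 3.** (a) For $T>0$ and $t\ge0$, let $R(t)=c\min(2t,t+T)$ and $\zeta(t)=c(t-T)_+$, where $c$ is chosen so that $\int_0^\infty e^{-t}R^d\,\mathrm dt=1$. Then $R+\zeta=2ct$ and $R-\zeta=2c\min(t,T)$, so Lemma 10 applies. The content of the level set at height $e^{-T}$ is continuous in $T$, with limits 0 and 1. Choose $T$ so that it equals $\alpha_J$. The two densities then have the same plot, and half their distance is

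$$\int_T^\infty e^{-t}\big(R(t)^d-R(T)^d\big)\,\mathrm dt=1-\alpha_J .$$

(b) If $X\sim f$, then $-\log f(X)$ is a shifted Gamma variable with shape $d/2$. Its density is log-concave, and hence bounded by the reciprocal $\sqrt{2/d}$ of its standard deviation (Lovász and Vempala 2007). Let $\eta=\min\{1,\sqrt{d/2}/(4(J+1))\}$. With probability at least $1/2$, $\log f(X)$ is at distance at least $\eta$ from the logarithm of every nonzero value of $g$. Thus

$$\|f-g\|_1=\mathrm E\,|1-g(X)/f(X)|\ge(1-e^{-\eta})/2\ge\eta/4 .$$

(c) Let $\psi$ be a profile corresponding to $P^{(d)}$ and let $f(x)=e^{-\psi(\|x\|)}$. Take a compact interval of radii in $(r(a_d),r(1-))$, where $\psi$ is smooth and $\psi''>0$. Cut it into $M$ blocks of length $l$ and add the contents of their endpoints to $\theta_J$. This can only lower the error.

On these blocks the envelope equals $e^{-\bar\psi(\|x\|)}$. A block containing $n_k$ bands therefore contributes at least

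$$\min(e^{-\psi})\,\min(d\,r^{d-1})\,\min(\psi'')\,\frac{l^3}{12n_k^2},$$

with minima over the block. Since $\sum n_k\le J+M$, we may apply Hölder's inequality, let $J\to\infty$ and then $M\to\infty$, and finally enlarge the interval. This gives

$$\liminf_{J\to\infty}J^2\inf_{\theta_J}\|f-\ell_{f,\theta_J}\|_1\ge\frac1{12}\Big(\int_0^1w_{P^{(d)}}^{1/3}\Big)^3 .$$

By (A.10), the right-hand side tends to $\pi^2/3$ as $d\to\infty$. ∎

### Theoretical issues in Section 3

**Proof of Corollary 4.** The first assertion follows from Theorem 1(a) and the triangle inequality. If $f$ and $g$ have the same plot, then $\delta_J$ assigns the same value to the pairs $(f,f)$ and $(f,g)$. Its error on one of them is at least $\frac12\|f-g\|_1$. So its worst-case error is at least $\mathcal D_d(\theta_J)$, and Theorem 2(a) applies. ∎

**Proof of Theorem 5.** We may assume $J\ge4$. Superscripts indicate the density, and $\alpha_j=\alpha_j^\circ$. Since the contents are exact, $v_j:=\lambda(C_j)$ equals $r(\alpha_j)^d$ for both densities. By (A.1), the integrals of $1/P^f$ and $1/P^g$ over $[\alpha_j,\alpha_{j+1}]$ both equal $\log(v_{j+1}/v_j)$, for $1\le j<J$. Hence $D=\log(P^f/P^g)$ has a zero $y_j$ in each of these bands.

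Let $2\le j\le J-1$. The oscillation of $D'=z^f-z^g$ on $[\alpha_{j-1},\alpha_{j+1}]$ is at most

$$O_j=(z^f_{j-1}-z^f_{j+1})+(z^g_{j-1}-z^g_{j+1}).$$

Either $y_{j-1}=y_j=\alpha_j$, or $D'$ has mean zero on $[y_{j-1},y_j]$. In both cases $D_j:=|D(\alpha_j)|\le h_jO_j$.

The function $F=\min(f,g)$ is log-concave. On $C_j$ it is at least $g_j=\min(\gamma^f_{\alpha_j},\gamma^g_{\alpha_j})$, and $g_jv_j\ge e^{-D_j}P^f_j$. Lemma 7, with the monotonicity and homogeneity of $L$, gives

$$\int F\ge\sum_{j=2}^{J-2}e^{-D_j-D_{j+1}}h_j(1-q_j^f)\ge\sum_{j=2}^{J-2}h_j\big(1-q_j^f-D_j-D_{j+1}\big).$$

Adjacent cycloid bands have comparable lengths. Therefore

$$\tfrac12\|f-g\|_1=1-\int F\le\alpha_2+1-\alpha_{J-1}+\sum_{j=1}^{J-1}h_jq_j^f+K\sum_{j=2}^{J-1}h_j^2O_j .$$

By (A.6) and Lemma 9, applied to both densities, this is at most $KJ^{-2}$.

For the last assertion, apply the construction in Proposition 11 to the profile of a normal density. The modified profiles are strictly increasing, so $f^+$ and $f^-$ have no flat parts and their common level sets have exactly the prescribed contents. For large $J$, their distance is at least a positive multiple of $J^{-2}$, whatever the contents. ∎
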